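# A Dimension-Free Search Space for Model Agnostic Sample Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel sample reweighting trains on a large unannotated dataset and tunes the weights on a small validation set with group or environment annotations. Its cost in annotations is logarithmic in the size of the weight search space, but no small search space has been known to contain good weights. We construct one when core and spurious features are linearly mixed and conditionally independent given the label. First, if the ideal weights are bounded, the unannotated distribution determines them up to a finite list whose length does not depend on any dimension or on the model. The spurious dependence may be arbitrarily nonlinear. Second, for exponential weights, we compute a dimension-free search space from samples, in time polynomial in the dimension and with no spectral gap assumption. Third, we determine the exact accuracy of dimension-free search. The optimal squared error is $pq/(p+q)$, where $p$ and $q$ are the variances of the largest Gaussian summands of the core and spurious scores. Beating it takes a number of annotations linear in the dimension.

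## 1 Introduction

A classifier trained by empirical risk minimization (ERM) uses whatever predicts the training labels. This includes spurious features, such as background or color, whose relation to the label changes at test time. Separating them from core features takes extra information, usually the group or environment of each sample. These annotations are expensive, so a central question in out-of-distribution (OOD) learning is how few are enough.

One line of methods annotates the whole training set and constrains the model across environments (Arjovsky et al., 2019; Sagawa et al., 2020). Provable versions estimate $d$-dimensional statistics in each environment, so their annotation cost grows with the dimension $d$.

A second line annotates only a small validation set (Liu et al., 2021; Kirichenko et al., 2023). MAPLE (Zhou et al., 2022) gives this approach a general form:

- **Inner loop.** Run weighted ERM on the unannotated training set.
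- **Outer loop.** Choose the weight function from a set $\mathcal W$ by minimizing an OOD risk on the validation set.

Zhou et al. prove that an ideal weight function exists. They also prove that the outer loop needs only $O(\log|\mathcal W|)$ annotated samples, whatever the model. These two results do not combine, because the ideal weight depends on the unknown division of the input into core and spurious features. If each training sample has a free weight, $\log|\mathcal W|$ is proportional to the training set size and the bound is vacuous. Nor can unannotated data identify the spurious features on their own (Lin et al., 2022).

In this paper we show that unannotated data resolve all but a bounded part of this ambiguity. The input can split into independent parts in many ways, but these splits commute outside a Gaussian subspace. Only a few of the resulting blocks can carry noticeable information about the label. The annotations then only have to say which of those few are spurious.

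We make three contributions.

- **An optimal list.** If the ideal weights are bounded, the unannotated distribution determines a list that contains them up to error $\epsilon$. Its logarithmic size is $O(\epsilon^{-2}\log(1/\epsilon))$ in every dimension, and this is optimal (Theorem 4.2). Hence MAPLE competes with the invariant predictor using a validation set whose size depends on neither the dimension nor the model (Corollary 4.6).
- **An efficient construction.** For exponential weights, we compute a dimension-free search space from polynomially many samples (Theorem 4.5). Both feature blocks may be high-dimensional and non-Gaussian.
- **The exact limit.** The error of this construction is optimal, including its constant (Theorem 5.1). It vanishes exactly when one of two scalar scores has no Gaussian summand. Under nonlinear mixing, no dimension-free guarantee is possible (Proposition 5.2).

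## 2 Related Work

**Invariant Learning.** Rosenfeld et al. (2021) and Wang et al. (2022) study the number of environments needed under linear mixing, given unlimited annotated data from each. Zhou et al. (2026) relate the sample complexity of recovering the invariant subspace to the diversity of the environments. Lin et al. (2022) give two models with the same pooled distribution and different invariant features. We bound how many substantially different weight functions such models can require.

**Reweighting.** The ideal weight and the validation bound are from Zhou et al. (2022). Maity et al. (2023) use exponential weights when unlabeled target data are available. Charikar et al. (2017) introduced the strategy of computing a short list from untrusted data and selecting from it with a few trusted samples. Co-training exploits conditionally independent views (Blum & Mitchell, 1998), but there the views are known.

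**Independent Subspace Analysis.** Decompositions into independent subspaces are essentially unique outside a Gaussian part (Theis, 2006; Gutch & Theis, 2012). Lemma B.1 is a two-distribution version of this fact. Vempala and Xiao (2011) compute a decomposition with a $k$-dimensional factor that is distinguishable from a Gaussian. They obtain polynomial time when the other factor is Gaussian. In general they need time $d^{O(k+j)}$, given exact moments up to order $j$ and exact local optima. Even finding one hidden non-Gaussian direction can be hard for statistical query algorithms (Diakonikolas et al., 2017). We avoid this barrier by decomposing one given vector instead of the whole space.

Our algorithm borrows several ideas:

- derivatives of the cumulant generating function away from zero (Yeredor, 2000; Goyal et al., 2014);
- the commutativity of the center of a cubic form (Harrison, 1975);
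- block diagonalization by a random commuting matrix (Maehara & Murota, 2011; Chandra et al., 2024);
- a potential argument in the style of Frieze and Kannan (1999).

Our analysis involves no condition number and bounds the output size independently of $d$.

## 3 Preliminaries

**Notations.** The label is $y\in\{\pm1\}$, with $\pi_y=P(y)>0$. As in Zhou et al. (2022), the input is $x=S[z_c;z_s]\in\mathbb R^d$, where $z_c$ and $z_s$ are the core and spurious features. The invertible matrix $S$ and the dimensions of $z_c$ and $z_s$ are unknown. Let $P_y$ and $\mu_y$ be the law and mean of $x$ given $y$, and define

$$\psi_y(u)=\log\mathbb E\big[e^{\langle u,x\rangle}\mid y\big],\qquad \Sigma=\mathrm{Cov}(x\mid y=-1),\qquad |u|_\Sigma^2=u^\top\Sigma u.$$

A weight function is a map $w(x,y)\ge0$ with $\mathbb E w=1$. The weighted distribution is $P_w=wP$.

### 3.1 Data Model

**Assumption 3.1.** Under the training distribution, $z_c$ and $z_s$ are independent given $y$.

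This holds for any pool of environments that share the law of $(z_c,y)$ and each satisfy the assumption.

**Assumption 3.2.** The matrix $\Sigma$ is nonsingular, and $\psi_y(u)-\langle u,\mu_y\rangle\le\kappa^2|u|_\Sigma^2/2$ for all $u$ and $y$.

Under Assumption 3.1, the ideal weight of Zhou et al. is

$$w^*(x,y)=\frac{P(y,z_c)P(z_s)}{P(y,z_c,z_s)}=\frac{\pi_y}{P(y\mid z_s)}.$$

It preserves the law of $(z_c,y)$ and makes $z_s$ independent of this pair. The invariant predictor is $\bar f=\mathbb E[y\mid z_c]$.

### 3.2 OOD Risk

Let $\mathcal R$ be an OOD risk on predictors with values in $[-1,1]$. Let $\hat{\mathcal R}$ be its estimate from $m$ annotated validation samples, independent of the training set. We call $\mathcal R$ *regular* if:

1. $|\mathcal R(f)-\mathcal R(f')|\le L_0\|f-f'\|_{L^2(P)}$ for all $f,f'$.
2. For each fixed $f$ and each $\delta$, with probability at least $1-\delta$ we have $|\hat{\mathcal R}(f)-\mathcal R(f)|\le M_0\sqrt{\log(2/\delta)/m}$.

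The worst-group and variance-penalized squared losses are regular by Hoeffding's inequality. Their constants depend only on the group proportions and the penalty coefficient.

## 4 Dimension-Free Sample Reweighting

We first construct the search space from the distribution of $(x,y)$, then from samples. We finish with the guarantee for the bilevel problem.

### 4.1 Population Level Properties

**Assumption 4.1 (Bounded ideal weights).** The laws of $z_s$ in the two classes are equivalent, and their log density ratio is at most $b>0$ in absolute value.

This quantitative form of strict positivity gives $e^{-b}\le w^*\le e^b$. We measure the separation of the classes by

$$A=-\log\int\sqrt{dP_+\,dP_-},$$

and assume $A<\infty$. If the balanced Bayes error is $e_0$, then $A\le\log(1/(2e_0))$.

**Theorem 4.2 (A dimension-free list).** *Suppose Assumptions 3.1, 3.2 and 4.1 hold, and let $\epsilon>0$. There is a set $\mathcal W$ of weight functions with values in $[e^{-b},e^b]$, determined by $b$, $\epsilon$ and the law of $(x,y)$, such that*

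$$\log|\mathcal W|\le\frac{b^2}{4\epsilon^2}\Big(1+\log\Big(1+\frac{2A}{\epsilon^2}\Big)\Big),\qquad \min_{w\in\mathcal W}\mathbb E|w-w^*|\le\epsilon.$$

*For $\epsilon\le c\min(1,b,\sqrt A)$, with $c$ an absolute constant, the bound on $\log|\mathcal W|$ is optimal up to a constant factor.*

The bound does not involve $d$, $\kappa$ or $S$. The functions $P(y\mid z_c)$ and $P(y\mid z_s)$ may be arbitrarily complex. No non-Gaussianity is assumed, because bounded weights already prevent Gaussian directions from carrying spurious information.

### 4.2 Finite Sample

For an efficient construction we use the exponential weights

$$w_v(x,y)=\exp\big(-y\langle v,x\rangle-\psi_y(-yv)\big),\qquad v\in\mathbb R^d.$$

Let $\beta$ minimize

$$F(u)=\psi_+(-u)+\psi_-(u).$$

Thus $\beta$ is the ordinary linear classifier for the exponential loss, with a fitted intercept. We assume that it exists and that $|\beta|_\Sigma\le B$. Let $v^*$ be its spurious part, so that $\langle v^*,x\rangle$ depends only on $z_s$ and $\langle\beta-v^*,x\rangle$ depends only on $z_c$.

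**Proposition 4.3.** *Under $P_{w_{v^*}}$, the law of $(z_c,y)$ is unchanged and $\mathbb E[z_s\mid z_c,y]$ is constant. Hence, for every convex loss, any predictor $h(z_c)+\langle a,z_s\rangle$ is matched or beaten by $h(z_c)$ plus a constant. If the log-odds of $y$ given $z_s$ are affine in $z_s$, then $z_s$ is independent of $(z_c,y)$ under $P_{w_{v^*}}$.*

So $w_{v^*}$ always debiases linear models. When the shortcut is log-linear it debiases every model, however nonlinear the core signal is. The search for $v^*$ is governed by the two centered scores

$$\xi_s=\langle v^*,x-\mu_-\rangle,\qquad \xi_c=\langle\beta-v^*,x-\mu_-\rangle,\qquad x\sim P_-.$$

**Definition 4.4.** Let $\xi$ be centered and sub-Gaussian. Its *Gaussian content* $\gamma(\xi)$ is the largest $\sigma^2$ such that $\xi$ has the law of $\xi'+N(0,\sigma^2)$, with independent summands. For $R\ge2$, let $\gamma_R(\xi)$ be the supremum of $\sigma^2\geq 0$ such that some centered $\xi'$ satisfies

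$$\big|\log\mathbb Ee^{t\xi}-\log\mathbb Ee^{t\xi'}-\sigma^2t^2/2\big|\le1/R\qquad\text{for all }|t|\le R.$$

The first notion is classical (Linnik & Ostrovskii, 1977). Lemma A.1 shows that $\gamma_R\downarrow\gamma$, and that $\gamma_R(\xi)\le2b/R+2/R^3$ if $|\xi|\le b$. Write $H(p,q)=pq/(p+q)$, with $H(0,0)=0$. Note that $H(p,q)\le\min(p,q)$.

**Theorem 4.5 (Finite samples).** *Suppose Assumptions 3.1 and 3.2 hold and $|\beta|_\Sigma\le B$. Let $R\ge2$ and $0<\delta<1/2$. Algorithm 1 uses $n=e^{CR^2}(d/\delta)^C$ unannotated samples per class and $\mathrm{poly}(n)$ arithmetic operations. It returns a subspace $V$ with $\dim V\le CR^{22}$. With probability at least $1-\delta$,*

$$\mathrm{dist}_\Sigma(v^*,V)\le\sqrt{H\big(\gamma_R(\xi_c),\gamma_R(\xi_s)\big)}+\frac1R.$$

*The constant $C$ depends only on $\kappa$ and $B$, and the exponent of $d/\delta$ can be taken absolute.*

If either score is bounded by $b$, then $R=O((1+b)/\epsilon^2)$ gives error $\epsilon$ with $\dim V=\mathrm{poly}((1+b)/\epsilon)$. We have not optimized the exponent 22.

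The algorithm uses $T_u=\nabla^3\psi_-(u)$. This is the third central moment tensor of class $-1$ after reweighting by $e^{\langle u,x\rangle}$, and such reweighting preserves the independence of $z_c$ and $z_s$.

> **Algorithm 1: Constructing the search space**
>
> **Input:** training samples. The parameters $\tau,\eta,k$ and the grid $\mathcal G\subset[-R,R]^2$ are set in Appendix C.
>
> 1. Whiten by the sample covariance of class $-1$. Fit $\hat\beta$ by the exponential loss. Set $L=I$.
> 2. Set $g=L^{-1}\hat\beta$ and $h=\hat\beta-g$. For each $(t,r)\in\mathcal G$, compute an estimate $\hat T_u$ at $u=th+rg$ from a fresh batch.
> 3. If $|\hat T_u(a,g,\cdot)|>\tau$ for some such $u$ and some $a\in\{g,h\}$, store that $\hat T_u$, add the matrix $\hat T_u(a,\cdot,\cdot)^2$ to $L$, and return to step 2.
> 4. Draw a symmetric matrix $Z$ with density proportional to $\exp(-\frac12\|Z\|_F^2-\frac1{2\eta^2}Q(Z))$, where
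> $$Q(Z)=\sum_{\text{stored }\hat T}\|\hat T(Z\cdot,\cdot,\cdot)-\hat T(\cdot,Z\cdot,\cdot)\|_F^2.$$
> 5. Cut the sorted spectrum of $Z$ at every gap larger than $\sqrt\eta$. Let $E_1,E_2,\dots$ be the resulting spectral projections.
>
> **Output:** the span $V$ of $g$ and the $k$ longest vectors $E_ih$.

Steps 2 and 3 split $\hat\beta$ into a part $g$ that behaves like a Gaussian direction and a part $h$ that is visible to third moments. Steps 4 and 5 cut $h$ into pieces. Each piece can be assigned its share of the spurious part, and the total length of the pieces is bounded independently of $d$.

### 4.3 Guarantee for the Bilevel Problem

Let $\mathcal F$ be any class of functions into $[-1,1]$ that contains $\bar f$. Suppose that, for each $w\in\mathcal W$, the inner loop uses the training set to return $f_w\in\mathcal F$ with

$$\mathbb E[w(y-f_w)^2]\le\inf_{f\in\mathcal F}\mathbb E[w(y-f)^2]+\epsilon_{\rm tr}.$$

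The term $\epsilon_{\rm tr}$ is the usual in-distribution excess risk. Reducing it requires no annotations.

**Corollary 4.6.** *Suppose Assumptions 3.1, 3.2 and 4.1 hold, let $0<\epsilon<1/2$, and let $\mathcal W$ be the list of Theorem 4.2.*

*(a) If $\mathcal R$ is regular and $\hat w$ minimizes $\hat{\mathcal R}(f_w)$ over $\mathcal W$, then with probability at least $1-\delta$,*

$$\mathcal R(f_{\hat w})\le\mathcal R(\bar f)+L_0\sqrt{e^b(\epsilon_{\rm tr}+4\epsilon)}+2M_0\sqrt{\frac{\log(2|\mathcal W|/\delta)}m}.$$

*(b) Suppose also that $|\beta|_\Sigma\le B$ and that the log-odds of $y$ given $z_s$ are affine. On the success event of Algorithm 1, part (a) holds for a set $\mathcal W$ computed from $V$, with $\log|\mathcal W|\le C((1+b)/\epsilon)^{45}$.*

*(c) If the annotations reveal $w^*$ on $m$ i.i.d. validation samples, one can choose $\hat w$ from the list of Theorem 4.2 without training any model. With probability at least $1-\delta$,*

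$$\mathbb E|\hat w-w^*|\le\epsilon+e^b\sqrt{2\log(2|\mathcal W|/\delta)/m}.$$

Part (c) applies when a group label carries all the information in $z_s$ about $y$ and the group frequencies are known. It gives one weight function that serves every model class.

## 5 Lower Bounds

We allow the strongest possible annotation, namely the value of $z_s$ itself. Group or environment labels generated from $(z_s,y)$ reveal no more.

**Theorem 5.1 (Exact limit).** *Fix two centered sub-Gaussian laws with Gaussian contents $p,q>0$. There are $\kappa$ and $B$ such that, for every $d\ge5$, there is a family of models with the following properties. Each satisfies the hypotheses of Theorem 4.5 and has these laws for $\xi_c$ and $\xi_s$. All have the same law of $(x,y)$.*

*Consider any procedure that knows this law, observes $z_s$ on $m$ adaptively chosen samples, and returns an affine subspace $V$ of dimension at most $k$. For some model in the family,*

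$$\mathbb E\,\mathrm{dist}_\Sigma(v^*,V)^2\ge H(p,q)\Big(1-\frac{k+m}{d-3}\Big).$$

*The same bound holds for the debiased classifier $\beta-v^*$ in place of $v^*$.*

Letting $R\to\infty$ in Theorem 4.5 gives the matching upper bound with $m=0$. Thus $H(\gamma(\xi_c),\gamma(\xi_s))$ is exactly the best squared error of a dimension-free search space. Any fixed improvement requires $k+m=\Omega(d)$.

**Proposition 5.2 (Nonlinear mixing).** *For every $N$, there is a family of models with $x$ an unknown bijection of $(z_c,z_s)$, satisfying Assumptions 3.1 and 4.1 with $b=\log3$ and $A=\log(4/3)$, and sharing one law of $(x,y)$. Every estimate $\hat w$ based on this law and $m$ annotated samples has $\mathbb E|\hat w-w^*|\ge\frac14(1-m/N)$ for some model in the family.*

## 6 Conclusion

With linearly mixed, conditionally independent features and bounded ideal weights, the annotation cost of sample reweighting depends on neither the dimension nor the model. For exponential weights the search space can be computed efficiently, and its optimal accuracy is determined by the Gaussian content of two scalar scores.

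---

# Supplementary Materials

The appendix is organized as follows.

1. Appendix A collects basic facts and proves Proposition 4.3.
2. Appendix B proves Theorem 4.2.
3. Appendix C proves Theorem 4.5.
4. Appendix D proves Corollary 4.6.
5. Appendix E proves the lower bounds.
6. Appendix F discusses limitations and future work.

## A Basic Facts

After a linear change of coordinates, we may assume $\Sigma=I$. Call an orthogonal projection $\Pi$ a *split* if $\Pi x$ and $\Pi^\perp x=(I-\Pi)x$ are independent under both $P_+$ and $P_-$.

By Assumption 3.1,

$$S\,\mathrm{diag}\big(\mathrm{Cov}(z_c\mid y=-1),\mathrm{Cov}(z_s\mid y=-1)\big)S^\top=I.$$

The core and spurious subspaces are therefore orthogonal, and $\Pi_sx=S[0;z_s]$ defines a split. We have $v^*=\Pi_s\beta$.

Finite moment generating functions determine distributions. Hence $\Pi$ is a split if and only if

$$\psi_y(u)=\psi_y(\Pi u)+\psi_y(\Pi^\perp u)\qquad\text{for all }u,y.\tag{1}$$

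Since $\psi_y(0)=0$, this is equivalent to $\Pi$ commuting with every Hessian $\nabla^2\psi_y(u)$. Differentiating once more shows that each symmetric tensor $T=\nabla^3\psi_y(u)$ satisfies

$$T(\Pi a_1,a_2,a_3)=T(a_1,\Pi a_2,a_3)=T(a_1,a_2,\Pi a_3).\tag{2}$$

**Proof of Proposition 4.3.** The weight $w_{v^*}$ depends only on $(z_s,y)$ and has conditional mean one given $y$. It therefore preserves both the law of $(z_c,y)$ and Assumption 3.1.

By (1), $F(u)=F(\Pi_su)+F(\Pi_s^\perp u)$, so $\Pi_s\nabla F(v^*)=0$. This says that the weighted means of $z_s$ agree in the two classes. Thus the weighted $\mathbb E[z_s\mid z_c,y]$ is constant, and Jensen's inequality gives the claim about convex losses.

If the log density ratio of $z_s$ is $\langle a,x\rangle+a_0$, with $a$ in the range of $\Pi_s$, then $w_{a/2}$ makes the two laws of $z_s$ equal. Hence $\Pi_s\nabla F(a/2)=0$. Strict convexity of $F$ gives $v^*=a/2$. ∎

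**Lemma A.1.** *We have $\gamma_R(\xi)\downarrow\gamma(\xi)$. If $|\xi|\le b$, then $\gamma_R(\xi)\le2b/R+2/R^3$.*

*Proof.* For centered $\xi'$ we have $\log\mathbb Ee^{t\xi'}\ge0$. Taking $t=R$ in Definition 4.4 gives $\sigma^2R^2/2\le\log\mathbb Ee^{R\xi}+1/R$. This proves finiteness and the second claim.

The numbers $\gamma_R$ decrease, and each is at least the variance of any Gaussian summand. Let $\sigma^2$ be their limit. For near-optimal choices of $\xi'$, the moment generating functions converge at every real $t$ to $e^{-\sigma^2t^2/2}\mathbb Ee^{t\xi}$. By the continuity theorem (Curtiss, 1942), such a limit is itself a moment generating function. So $\xi$ has a Gaussian summand of variance $\sigma^2$. ∎

## B Proof of Theorem 4.2

**Lemma B.1.** *There are mutually orthogonal projections $\Gamma,E_1,\dots,E_r$ with sum $I$, determined by $P_+$ and $P_-$, such that:*

1. *$\Gamma x,E_1x,\dots,E_rx$ are mutually independent in each class.*
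2. *$\Gamma x$ is Gaussian in each class.*
3. *Every split commutes with $\Gamma$ and equals $\Pi\Gamma+\sum_{j\in J}E_j$ for some $J$.*

*Proof.* Let $G$ be the span of all vectors $\Pi_1\cdots\Pi_l(\Pi\Pi'-\Pi'\Pi)a$, where $l\ge0$, $a\in\mathbb R^d$, and all the projections are splits. Let $\Gamma$ project onto $G$.

The space $G$ is invariant under all splits. It is also invariant under all Hessians, since these commute with splits. All these matrices are symmetric, so they commute with $\Gamma$.

For $T=\nabla^3\psi_y(u)$, identity (2) gives

$$T(\Pi\Pi'a_1,a_2,a_3)=T(a_1,\Pi a_2,\Pi'a_3)=T(\Pi'\Pi a_1,a_2,a_3).$$

Applying (2) again to the remaining factors shows that $T(a,\cdot,\cdot)=0$ for all $a\in G$. Thus $\psi_y$ is quadratic on $G$, which proves (2) of the lemma.

A commutator of splits maps $G^\perp$ into $G\cap G^\perp=\{0\}$. The splits therefore commute on $G^\perp$ and generate a finite Boolean algebra of projections there. Let $E_1,\dots,E_r$ be its atoms. This gives (3). Each atom commutes with all Hessians, so $\psi_y$ is additive across the blocks, which gives (1). ∎

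**The list.** Let $a_j=-\log\int\sqrt{dP_{+,j}\,dP_{-,j}}$, where $P_{y,j}$ is the law of $E_jx$ in class $y$. Independence gives $\sum_ja_j\le A$. Put $\theta=2\epsilon^4/b^2$ and call $j$ *heavy* if $a_j>\theta$. There are at most $k=A/\theta$ heavy blocks.

For a set $J$ of blocks, write $x_J=\sum_{j\in J}E_jx$ and $w_J=\pi_y/P(y\mid x_J)$. Put $s=b^2/(4\epsilon^2)$. Let $\mathcal W$ contain $w_J$ whenever $J$ consists of at most $s$ heavy blocks and the log density ratio of $x_J$ is bounded by $b$.

The number of such sets is at most $(ek/s)^s$ if $s\le k$, and at most $e^s$ otherwise. Since $k/s=2A/\epsilon^2$, the size bound follows.

**The list contains a good weight.** Write $\Pi_s=\Pi_s\Gamma+\sum_{j\in J^*}E_j$. The two laws of $\Pi_s\Gamma x$ are Gaussian, and their density ratio lies in $[e^{-b},e^b]$. The difference of their cumulant generating functions is then a bounded polynomial vanishing at zero. So the two laws coincide.

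Consequently $w^*=w_{J^*}$. The log density ratio of $z_s$ is $\sum_{j\in J^*}f_j$, where $f_j=\log(dP_{+,j}/dP_{-,j})$.

The $f_j$ are independent, so their essential suprema add, and so do their essential infima. Each supremum is nonnegative and each infimum is nonpositive, because $\mathbb E_-e^{f_j}=1$. Hence every partial sum is bounded by $b$, and the oscillations $o_j=\operatorname{ess\,sup}f_j-\operatorname{ess\,inf}f_j$ satisfy

$$\sum_{j\in J^*}o_j\le2b.\tag{3}$$

The function $\lambda(t)=\log\mathbb E_-e^{tf_j}$ vanishes at $0$ and $1$ and has $\lambda''\le o_j^2/4$. Therefore $a_j=-\lambda(1/2)\le o_j^2/32$, and each heavy block in $J^*$ has $o_j\ge8\epsilon^2/b$. By (3), the set $J$ of these blocks has size at most $s$. Thus $w_J\in\mathcal W$.

Let $K=J^*\setminus J$. For $j\in K$, the total variation distance satisfies

$$\mathrm{TV}(P_{+,j},P_{-,j})\le\sqrt{2a_j}\le2\epsilon^2/b.$$

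The sum of the two Kullback–Leibler divergences between the laws of $x_K$ is therefore

$$\sum_{j\in K}\int f_j\,d(P_{+,j}-P_{-,j})\le\sum_{j\in K}o_j\cdot\frac{2\epsilon^2}b\le4\epsilon^2.$$

One of the two divergences is at most $2\epsilon^2$, so Pinsker's inequality gives $\mathrm{TV}(P_{+,K},P_{-,K})\le\epsilon$.

Finally, $w_J=\pi_y+\pi_{-y}\,dP_{-y,J}/dP_{y,J}$, and likewise for $J^*$. Using the independence of $x_J$ and $x_K$,

$$\mathbb E|w_J-w^*|=4\pi_+\pi_-\,\mathrm{TV}(P_{+,K},P_{-,K})\le\epsilon.$$

**Optimality.** Take balanced labels and $x\in\{\pm1\}^d$, with coordinates independent given $y$ and $P(x_j=y\mid y)=(1+t)/2$. Set $t=C_0\epsilon^2/b$ for a large constant $C_0$.

We can take $d\asymp A/t^2$ while keeping the class separation at most $A$. Any set $J$ of $s\asymp b/t$ coordinates can be the spurious block while respecting the bound $b$. Its ideal weight is $(1+L_J)/2$, where

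$$L_J=\prod_{j\in J}\Big(\frac{1-t}{1+t}\Big)^{yx_j}$$

is a product of independent factors of mean one. If $|J\setminus J'|\ge s/2$, independence and Jensen's inequality give

$$\mathbb E|L_J-L_{J'}|\ge\mathbb E|L_{J\setminus J'}-1|\gtrsim\min(1,t\sqrt s).$$

The last step is the standard total variation bound for binomial laws. Since $t\sqrt s\asymp\sqrt{C_0}\,\epsilon$, the left side exceeds $4\epsilon$ when $C_0$ is large and $c$ is small. No single weight is then within $\epsilon$ of both ideal weights.

A greedy packing gives $\exp(\Omega(s\log(d/s)))$ such sets, and $s\log(d/s)\asymp(b^2/\epsilon^2)\log(A/\epsilon^2)$. ∎

## C Proof of Theorem 4.5

Constants $C$ and $c$ depend only on $\kappa$ and $B$. We write $O^*(z)$ for a quantity of norm at most $C(dR/\delta)^{C_1}z$, with $C_1$ absolute. We choose $\eta$ at the end, as a small inverse polynomial in $dR/\delta$.

Put $B_1=B+1$, $X=x-\mu_-$ under $P_-$, and $\psi(u)=\log\mathbb Ee^{\langle u,X\rangle}$. For a tensor, $\|\cdot\|$ is the supremum over unit vectors.

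### C.1 Moment bounds and estimation

Let $\rho\ge1$, $|u|\le\rho$ and $|a|=1$. Write $\mathbb E_u$ for expectation after reweighting by $e^{\langle u,X\rangle}$. Since $\psi\ge0$,

$$\mathbb E_ue^{\pm\rho\langle a,X\rangle}\le e^{2\kappa^2\rho^2}.$$

Thus $|\langle a,X\rangle|$ exceeds $2\kappa^2\rho+t$ with reweighted probability at most $2e^{-\rho t}$. Hölder's inequality now gives

$$\|\nabla^j\psi(u)\|\le C\rho^j\qquad(j\le4).\tag{4}$$

The same bound holds for the centered class $+1$.

**Lemma C.1.** *With $e^{CR^2}(d/(\delta\eta))^{C_1}$ samples per class, we may assume the following with probability at least $1-\delta/3$, at a cost of $O^*(\eta)$ in the final distance. We have $\Sigma=I$ and $|\hat\beta-\beta|\le\eta$. Each of $\mathrm{poly}(R)$ adaptive queries with $|u|\le2RB_1$ returns a symmetric tensor with $\|\hat T_u-T_u\|_F\le\eta$.*

*Proof.* *Whitening.* By Chebyshev's inequality, polynomially many samples make the empirically whitened input equal to $Mx$. Here $x$ is exactly whitened and $\|M-I\|\le\eta'$, for any prescribed inverse polynomial $\eta'$. The tensor of $Mx$ at $u$ is $T_{M^\top u}(M^\top\cdot,M^\top\cdot,M^\top\cdot)$. By (4), it is within $O^*(\eta')$ of $T_u$. The minimizer of $F$ and the distance from $v^*$ to the output also change by $O^*(\eta')$.

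*Tensors.* Use the third central moment of a fresh batch with weights proportional to $e^{\langle u,x\rangle}$. This estimate is invariant under translation. It is a fixed polynomial in ratios of empirical averages of $e^{\langle u,X\rangle}X^{\otimes j}$, $j\le3$. Each entry has variance at most $e^{CR^2}$, and the population denominator is at least one. Chebyshev's inequality and a union bound give the claim.

*The classifier.* Let $|a|=1$ and $\xi=\langle a,X\rangle$. For every real $t$,

$$\mathbb E|\xi-t|\ge\tfrac12\mathbb E|\xi|\ge\tfrac12(\mathbb E\xi^4)^{-1/2}\ge c.$$

By Cauchy–Schwarz,

$$(\mathbb E|\xi-t|)^2\le\mathbb E_\beta(\xi-t)^2\cdot e^{\psi(\beta)+\psi(-\beta)}.$$

Hence $\nabla^2F(\beta)\succeq\nabla^2\psi(\beta)\succeq cI$.

Let $\hat F$ be the empirical version of $F$. By Chebyshev's inequality, $|\nabla\hat F(\beta)|=O^*(n^{-1/2})$ and $\nabla^2\hat F(\beta)\succeq cI/2$. With the required probability, all centered samples have norm at most $D=C\sqrt{d\log(nd/\delta)}$.

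Within distance $1/D$ of $\beta$, the normalized sample weights change by a factor of at most $e^2$. So $\nabla^2\hat F\succeq e^{-2}cI/2$ on that ball. For polynomially large $n$, convexity places the minimizer of $\hat F$ within $O^*(n^{-1/2})$ of $\beta$. Convex optimization finds it to the required accuracy. ∎

We condition on this event. By (4), all queried tensors and their estimates have norm at most $K=CR^3$.

### C.2 Separating the Gaussian part

Set $\tau=1/(8B_1R^4)$, and let $\mathcal G$ have mesh $c\tau/R^4$. Since $L\succeq I$, we always have $|g|,|h|\le B_1$.

**Lemma C.2.** *Steps 2 and 3 stop after $J\le CR^{14}$ updates. At termination, $h=\sum_{j\le J}\hat T_j(a_j,a'_j,\cdot)$, where the $\hat T_j$ are the stored tensors and*

$$K\sum_j|a_j||a'_j|\le\Lambda:=CR^{10}.\tag{5}$$

*Moreover,*

$$|\Pi_sg|^2\le\gamma_R(\xi_s)+O^*(\eta),\qquad|\Pi_s^\perp g|^2\le\gamma_R(\xi_c)+O^*(\eta).\tag{6}$$

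*Proof.* Let $D_j=\hat T_j(a_j,\cdot,\cdot)$ be the matrix whose square is added in update $j$. By the Woodbury identity, this update decreases $\langle\hat\beta,L^{-1}\hat\beta\rangle$ by

$$\big\langle D_jg,(I+D_jL^{-1}D_j)^{-1}D_jg\big\rangle\ge\frac{\tau^2}{1+K^2B_1^2}.$$

The potential lies in $[0,B_1^2]$, so $J\le CR^{14}$. The algorithm can be stopped at this bound on the failure event.

From now on, $g$ and $h$ are the final vectors. We have $h=(L-I)g=\sum_jD_j^2g$. Put $a'_j=D_jg$. Then $\sum_j|a'_j|^2=\langle g,h\rangle\le B_1^2$, and Cauchy–Schwarz gives (5).

Let $\Pi$ be either $\Pi_s$ or $\Pi_s^\perp$. By (2), each $D_j$ commutes with $\Pi$ up to $O^*(\eta)$. Hence

$$\langle\Pi h,\Pi g\rangle=\sum_j|\Pi D_jg|^2+O^*(\eta)\ge-O^*(\eta).\tag{7}$$

The stopping rule, the mesh size and (4) give

$$|T_u(a,g,\cdot)|\le2\tau\qquad\text{for }a\in\{g,h\},\quad u=th+rg,\quad|t|,|r|\le R.\tag{8}$$

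Let $\phi(u)=\psi(u)-|u|^2/2$. Its gradient and Hessian vanish at zero. For $u$ as in (8), Taylor's formula and (1) give

$$\langle\nabla\phi(\Pi u),\Pi g\rangle=\int_0^1(1-\lambda)T_{\lambda\Pi u}(\Pi u,\Pi u,\Pi g)\,d\lambda=\int_0^1(1-\lambda)T_{\lambda u}(u,g,\Pi u)\,d\lambda.$$

By (8), the absolute value is at most $\frac12\cdot4R\tau\cdot2RB_1$. Integrating over $r$ from $0$ to $t$ yields

$$|\phi(t\Pi\hat\beta)-\phi(t\Pi h)|\le4R^3B_1\tau=\frac1{2R}.$$

Put $\sigma^2=|\Pi g|^2+2\langle\Pi h,\Pi g\rangle$. Replacing $\hat\beta$ by $\beta$, we obtain, for small $\eta$ and all $|t|\le R$,

$$\big|\psi(t\Pi\beta)-\psi(t\Pi h)-\sigma^2t^2/2\big|\le\frac1{2R}+O^*(\eta)\le\frac1R.$$

If $\sigma^2\ge0$, Definition 4.4 with $\xi'=\langle\Pi h,X\rangle$ shows that $\sigma^2\le\gamma_R(\langle\Pi\beta,X\rangle)$. If $\sigma^2<0$, this inequality is trivial. Combining it with (7) proves (6). ∎

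### C.3 Cutting the remaining part

**Lemma C.3.** *With probability at least $1-2\delta/3$ over $Z$, there are numbers $f_i\in[0,1]$ such that*

$$\Pi_sh=\sum_if_iE_ih+O^*(\sqrt\eta),\qquad\sum_i|E_ih|\le\Lambda+O^*(\sqrt\eta).$$

*Proof.* Write $\Pi=\Pi_s$. Let $T$ be the population version of any stored tensor. All vector arguments below have norm at most one.

*Step 1: $Z$ can be moved between arguments.* The matrix $Z$ is a standard Gaussian for the Euclidean norm

$$\|Z\|_*^2=\|Z\|_F^2+Q(Z)/\eta^2.$$

By Markov's inequality, $\|Z\|_*^2\le3d^2/\delta$ with probability at least $1-\delta/3$. On this event,

$$T(Za_1,a_2,a_3)=T(a_1,Za_2,a_3)+O^*(\eta).\tag{9}$$

By symmetry, the same holds for any pair of arguments.

Let $Z_0=\Pi Z\Pi+\Pi^\perp Z\Pi^\perp$. Identity (2) implies $T(\Pi^\perp\cdot,\Pi\cdot,\cdot)=0$. Therefore

$$T(a_1,\Pi^\perp Z\Pi a_2,a_3)=T(\Pi^\perp a_1,Z\Pi a_2,a_3)=T(\Pi^\perp a_1,\Pi a_2,Za_3)+O^*(\eta)=O^*(\eta).$$

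The other off-diagonal block of $Z$ is treated in the same way. Thus

$$T(Za_1,a_2,a_3)=T(a_1,Z_0a_2,a_3)+O^*(\eta).\tag{10}$$

*Step 2: the two blocks of $Z_0$ have separated spectra.* This is vacuous if $\Pi$ is $0$ or $I$. Otherwise, (2) gives $Q(\Pi)\le4J\eta^2$, so $\|\Pi\|_*^2\le d+4J$.

Decompose $Z=Z'+\omega\Pi$ orthogonally for $\|\cdot\|_*$. Then $\omega\sim N(0,\|\Pi\|_*^{-2})$ is independent of $Z'$. Changing $\omega$ translates the spectrum of one block of $Z_0$ and leaves the other fixed.

A union bound over pairs of eigenvalues shows that the two spectra come within $\Delta$ with probability at most $d^2\Delta\sqrt{d+4J}$. Choose $\Delta=\delta/(3d^2\sqrt{d+4J})$. Outside an event of probability $\delta/3$, there is a $(1/\Delta)$-Lipschitz function $f:\mathbb R\to[0,1]$ with $f(Z_0)=\Pi$.

*Step 3: $f(Z)$ acts like $\Pi$ on $h$.* Take orthonormal eigenbases $(e_l)$ of $Z$ and $(e'_{l'})$ of $Z_0$, with eigenvalues $\lambda_l$ and $\lambda'_{l'}$. By (10),

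$$|f(\lambda_l)-f(\lambda'_{l'})|\,|T(e_l,e'_{l'},a_3)|\le\Delta^{-1}|\lambda_l-\lambda'_{l'}|\,|T(e_l,e'_{l'},a_3)|=O^*(\eta).$$

Expanding the first two arguments in these bases and using (2),

$$T(f(Z)a_1,a_2,a_3)=T(\Pi a_1,a_2,a_3)+O^*(\eta).$$

The representation of $h$ in Lemma C.2 now gives $f(Z)h=\Pi h+O^*(\eta)$.

Eigenvalues within one cluster of step 5 differ by at most $d\sqrt\eta$. Let $f_i$ be the value of $f$ at any eigenvalue in cluster $i$. Then $\|f(Z)-\sum_if_iE_i\|\le d\sqrt\eta/\Delta$, which proves the first claim.

*Step 4: the pieces have bounded total length.* Eigenvalues in different clusters differ by more than $\sqrt\eta$. Applying (9) to eigenvectors shows that $T$ is $O^*(\sqrt\eta)$ whenever two of its arguments are eigenvectors from different clusters.

Let $v=T(a_1,a_2,\cdot)$. Choose a unit vector $c_i$ in the range of $E_i$ with $\langle c_i,v\rangle=|E_iv|$. Then

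$$\sum_i|E_iv|=\sum_iT(E_ia_1,E_ia_2,c_i)+O^*(\sqrt\eta)\le K\sum_i|E_ia_1||E_ia_2|+O^*(\sqrt\eta).$$

By Cauchy–Schwarz, the last sum is at most $|a_1||a_2|$. Rescaling, summing over the representation of $h$, and using (5) proves the second claim. ∎

### C.4 Completing the proof

We may take $\Lambda\ge1$. For small $\eta$, Lemma C.3 gives $\sum_i|E_ih|\le2\Lambda$. Set $k=\lceil16\Lambda^2R^2\rceil\le CR^{22}$.

Every discarded piece has length at most $2\Lambda/k$. The pieces are orthogonal, so

$$\mathrm{dist}(\Pi_sh,V)\le\frac{2\Lambda}{\sqrt k}+O^*(\sqrt\eta)\le\frac1{2R}+O^*(\sqrt\eta).$$

Since $g\in V$,

$$\mathrm{dist}(\Pi_sg,V)^2\le|\Pi_sg|^2-\frac{|\Pi_sg|^4}{|g|^2}=H\big(|\Pi_s^\perp g|^2,|\Pi_sg|^2\big),$$

and the case $g=0$ is trivial. The function $H$ is increasing and 1-Lipschitz in each argument. By (6),

$$\mathrm{dist}(\Pi_sg,V)\le\sqrt{H(\gamma_R(\xi_c),\gamma_R(\xi_s))}+O^*(\sqrt\eta).$$

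Finally, $v^*=\Pi_sh+\Pi_sg+O^*(\eta)$. Choose $\eta$ so that all the smallness conditions above hold and the $O^*$ terms total at most $1/(2R)$. An inverse polynomial in $dR/\delta$ suffices.

Lemma C.1 gives the sample bound. Steps 2 to 5 consist of linear algebra in dimension at most $d^3$. ∎

## D Proof of Corollary 4.6

**(a)** Let $w\in\mathcal W$ satisfy $\mathbb E|w-w^*|\le\epsilon$. Under $P_{w^*}$, the conditional mean of $y$ given $x$ is $\bar f$. Also $|(y-f_w)^2-(y-\bar f)^2|\le4$. Hence

$$e^{-b}\|f_w-\bar f\|_{L^2(P)}^2\le\mathbb E\big[w^*\big((y-f_w)^2-(y-\bar f)^2\big)\big]\le\epsilon_{\rm tr}+4\epsilon.$$

The first regularity condition bounds $\mathcal R(f_w)-\mathcal R(\bar f)$. The second, with a union bound over $\mathcal W$, bounds $\mathcal R(f_{\hat w})-\mathcal R(f_w)$.

**(b)** By the proof of Proposition 4.3, the spurious log density ratio is $2\langle v^*,x\rangle$ plus a constant. So $\langle v^*,x\rangle$ ranges over an interval of length at most $b$. This gives $|\xi_s|\le b$ and $w_{v^*}\ge e^{-b}$. By Proposition 4.3, the argument in (a) applies with $w_{v^*}$ in place of $w^*$.

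Differentiating $w_v$ in a unit direction $a$ gives a function whose absolute mean in each class is a reweighted mean absolute deviation of $\langle a,x\rangle$. By (4), on a ball of radius $O(B_1)$,

$$\mathbb E|w_v-w_{v'}|\le C|v-v'|_\Sigma.$$

Take $R=C(1+b)/\epsilon^2$. Let $\mathcal W$ consist of the $w_v$, with $v$ in a $(1/R)$-net of the ball of radius $2B_1$ in $V$, using the empirical covariance norm. Theorem 4.5 and Lemma A.1 give a member within $\epsilon$ of $w_{v^*}$. Moreover,

$$\log|\mathcal W|\le CR^{22}\log R\le C((1+b)/\epsilon)^{45}.$$

**(c)** Minimize the validation average of $|w-w^*|$, which takes values in $[0,e^b]$. Hoeffding's inequality and a union bound give the claim. ∎

## E Proofs of the Lower Bounds

**Proof of Theorem 5.1.** Write the two laws as $\alpha_cX_1+N(0,p)$ and $\alpha_sX_2+N(0,q)$. Here $X_1$ and $X_2$ are centered sub-Gaussian variables of variance one. If a coefficient $\alpha$ is zero, take the corresponding variable to be standard Gaussian.

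Let $X=(X_1,X_2,G)$ have independent parts, with $G\sim N(0,I_{d-2})$, and let $\psi$ be its cumulant generating function. Set

$$\beta=(\alpha_c,\alpha_s,\sqrt{p+q}\,e_1).$$

Let $P_-$ be the law of $X-\nabla\psi(\beta)$, let $P_+$ be its reflection through the origin, and take balanced labels. Then $\Sigma=I$, and $F(u)=2\psi(u)-2\langle u,\nabla\psi(\beta)\rangle$ is minimized at $\beta$. The constants $\kappa$ and $B$ do not depend on $d$.

Put $D=d-3$. For a unit vector $\omega$ in the $D$-dimensional space $e_1^\perp\subset\mathbb R^{d-2}$, define

$$e_\omega=\frac{\sqrt q\,e_1+\sqrt p\,\omega}{\sqrt{p+q}}.$$

Let $z_s$ consist of the second coordinate of $x$ and the component of its Gaussian block along $e_\omega$. Let $z_c$ be the orthogonal remainder. Assumption 3.1 holds, and the law of $(x,y)$ does not depend on $\omega$. We have

$$v^*=(0,\alpha_s,\sqrt q\,e_\omega)=v_0+\sqrt{H(p,q)}\,(0,0,\omega),$$

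where $v_0$ does not depend on $\omega$. Both scores have the prescribed laws.

Draw $\omega$ uniformly, and assume $k+m<D$, since otherwise there is nothing to prove. Each annotation reveals one linear measurement of $\omega$. By supplying extra measurements if needed, we may assume that they lie along $m$ adaptively chosen orthonormal directions.

After $j$ measurements, the unobserved component of $\omega$ is conditionally uniform on a sphere in a space of dimension $D-j$. The next measurement removes a fraction $1/(D-j)$ of its squared length in expectation. After $m$ measurements, its expected squared length is $(D-m)/D$.

This component is conditionally centered and isotropic. Projecting away $k$ further directions leaves at least a fraction $(D-m-k)/(D-m)$ of its expected squared length. Thus the average over $\omega$ of $\mathbb E\,\mathrm{dist}(v^*,V)^2$ is at least $H(p,q)(D-m-k)/D$. Since $\beta$ is known, the same bound holds for $\beta-v^*$. ∎

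**Proof of Proposition 5.2.** We replicate the ambiguity found by Lin et al. (2022). Take balanced labels. Let $c,s\in\{\pm1\}$ be conditionally independent, each equal to $y$ with probability $3/4$. Let $i$ be independent of these and uniform on $\{1,\dots,N\}$. Set $z_c=(i,c)$ and $z_s=s$.

For $\omega\in\{\pm1\}^N$, let $x=(i,c,s)$ if $\omega_i=1$, and $x=(i,s,c)$ otherwise. The law of $(x,y)$ does not depend on $\omega$.

Draw $\omega$ uniformly. The annotations reveal at most $m$ of its entries. Consider a test point with an unrevealed index and $c\ne s$, an event of probability at least $\frac38(1-m/N)$. Given $(x,y)$, the ideal weight there is equally likely to be $2/3$ or $2$. Every estimate therefore has conditional expected error at least $2/3$. ∎

## F Future Directions

Theorem 4.2 allows arbitrary nonlinear shortcuts, but it constructs its list from the population distribution. The efficient construction removes shortcuts for every model only when they are log-linear. Extending it to richer learnable classes of shortcuts remains open.

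For bounded scores, the training sample size in Theorem 4.5 is polynomial in $d$ but exponential in a power of $1/\epsilon$. We do not know the optimal dependence. Our outer loop searches a finite set, and we have not analyzed the truncated gradient method that MAPLE uses in practice. Finally, it would be useful to know how much dependence between core and spurious features a dimension-free search space can tolerate.
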